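# Neural Complexity of Multivariate Piecewise Polynomial Networks: Dimension-Independent Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many neurons a piecewise polynomial network needs to approximate a smooth function of $d$ variables, and whether this number can be smaller than the number of observations. A neuron evaluates a polynomial on a convex polyhedron and vanishes elsewhere. For the Hölder class of smoothness $\rho$, information complexity has order $\varepsilon^{-d/\rho}$. We show that $O(\varepsilon^{-2/\rho}\ln(1/\varepsilon))$ neurons suffice in every dimension, and that no smaller exponent is valid in all dimensions. For piecewise constant networks and $d\ge6$ we find the exact order, $\varepsilon^{-2/\min\{\rho,2\}}$, with constants independent of $d$. For polyhedra in general position and $d\ge 6$ we determine the exponent for every $\rho$. The lower bounds restrict neither the weights nor the number of facets.

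## 1 Introduction

Kon and Plaskota (2001) showed that the cost of building a network from examples separates into two quantities. Information complexity counts the observations of the unknown function, and neural complexity counts the dictionary elements in its approximation. They asked when the second can be smaller than the first, and computed both for univariate piecewise polynomial networks. On Hölder classes the two have the same order. They named the multivariate case as the more interesting one, and left it aside because lower bounds for neural complexity were lacking.

We take up that case, with convex polyhedra in the role of intervals. Two lines of earlier work are closest.

The first concerns neurons with a fixed number of parameters. For perceptron networks with piecewise polynomial activation, counting sign patterns shows that $k$ neurons have error at least of order $(k\ln k)^{-\rho/d}$ on classes of smoothness $\rho$. The order $k^{-\rho/d}$ is attained; see Maiorov and Meir (2000) and Mao, Siegel, and Xu (2024). Even ridge functions with arbitrary profiles only replace $d$ by $d-1$; see Maiorov (1999).

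The second line allows arbitrary convex cells and counts only their number. If the cells form a partition, piecewise constants achieve order $k^{-2/(d+1)}$ on smooth functions and no better, while higher degrees gain nothing in order over regular meshes; see Davydov (2012) and Davydov, Kozynenko, and Skorokhodov (2020). The latter authors point to overlapping cells as a way forward. Davydov and Rabarison (2014) obtained order $k^{-6/(2d+1)}$ in this way with linear pieces. For fixed smoothness, all these exponents tend to zero as $d$ grows.

We show that overlapping convex cells behave differently. For polynomials of degree at least $\lceil\rho\rceil-1$, their neural complexity satisfies

$$c\left(\frac{\varepsilon^{-d/\rho}}{\ln(1/\varepsilon)}\right)^{2/(d+1)}\le \mathrm{NC}^{\rm wor}(\varepsilon)\le C\,\varepsilon^{-2/\rho}\ln(1/\varepsilon).$$

Thus $2/\rho$ is the least exponent valid in all dimensions. If an $\varepsilon$-approximation requires $n$ observations then, up to logarithms, it requires between $n^{2/(d+1)}$ and $n^{2/d}$ neurons.

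For $d\ge6$ we close the gap between the exponents in two cases. Piecewise constant networks have neural complexity of exact order $\varepsilon^{-2/\min\{\rho,2\}}$. The difficulty here is that convex sets have infinite VC dimension, and that arbitrarily large weights can cancel along shared facets. We overcome it by an inequality that bounds the correlation of a network with an explicit trigonometric polynomial in terms of the size and uniform norm of the network alone.

The second case is that of cells in general position, with polynomials of any degree at least $\lceil\rho\rceil-1$. The exponent is then $2/\rho$ for $\rho\le2$ and $d/(d+\rho-2)$ for $\rho>2$. Consequently, shared facets reduce the number of neurons by a power of $\varepsilon$ as soon as $\rho>2$.

As in the work on convex partitions, a cell counts once however many facets it has. Our cells have many facets, and we claim no saving in the total number of real parameters.

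Section 2 defines the model and collects known tools. Section 3 constructs the networks, and Section 4 gives the lower bound for all degrees. Sections 5 and 6 treat piecewise constants and general position. Section 7 returns to limited information.

## 2 The model

### 2.1 Functions and networks

Let $D$ be the closed Euclidean unit ball in $\mathbb R^d$, $d\ge2$. Errors are measured in the norm $\|f\|=\sup_{x\in D}|f(x)|$. For an integer $r\ge0$ and $0<\alpha\le1$, put $\rho=r+\alpha$ and

$$C_{r,\alpha}=\big\{f\in C^r(D):\ |f^{(j)}(x)|\le1\ \ (0\le j\le r),\ \ |f^{(r)}(x)-f^{(r)}(y)|\le|x-y|^\alpha\big\}.$$

Derivatives carry the operator norm of multilinear forms. The Taylor polynomial $T_zf$ of degree $r$ at $z\in D$ satisfies

$$|f(x)-T_zf(x)|\le|x-z|^\rho. \tag{1}$$

A *cell* is an intersection of finitely many open or closed half-spaces, with $\mathbb R^d$ itself allowed. Let $\mathrm{Poly}(s)$ denote the polynomials of total degree at most $s$. Our dictionary is

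$$\mathcal D_s=\{\,w\mathbf 1_P:\ w\in\mathrm{Poly}(s),\ P\text{ a cell}\,\},$$

and a *network* with $k$ neurons is a sum $S=\sum_{j=1}^kw_j\mathbf 1_{P_j}$. It is in *general position* if any two of the boundaries $\partial P_j$ meet in a set of $(d-1)$-dimensional measure zero.

The *neural $\varepsilon$-complexity* $\mathrm{NC}^{\rm wor}(C_{r,\alpha},\mathcal D_s;\varepsilon)$ is the least $k$ such that every $f\in C_{r,\alpha}$ is within $\varepsilon$ of a network with at most $k$ neurons. We write $\mathrm{NC}^{\rm gen}$ when general position is required. The *information $\varepsilon$-complexity* is the least number of function values from which every $f$ can be recovered with error at most $\varepsilon$. It is classical, see Novak (1988), that

$$\mathrm{IC}^{\rm wor}(C_{r,\alpha};\varepsilon)\asymp\varepsilon^{-d/\rho}. \tag{2}$$

Unless stated otherwise, positive constants $c,C$ depend only on $d,\rho,s$, and complexity estimates refer to sufficiently small $\varepsilon$.

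Two of our lower bounds use the standard bump functions. Fix an open cube $Q\subset D$ with normalized Lebesgue measure $\mu$. For $m\ge2$, divide $Q$ into $N=m^d$ equal cubes, and let $I_1,\dots,I_N$ be the concentric cubes of half the side length. Scaling a fixed smooth bump gives, for every $\sigma\in\{-1,1\}^N$, a function

$$f_\sigma\in C_{r,\alpha}\quad\text{with}\quad f_\sigma=A\sigma_i\ \text{ on } I_i,\qquad A=c\,m^{-\rho}. \tag{3}$$

### 2.2 Known tools

**(a)** For $0<t\le1$, every convex body $K\subset D$ is contained in a polytope that has at most $Ct^{-(d-1)/2}$ facets and lies within distance $t$ of $K$ (Dudley, 1974). The nonempty compact convex subsets of $D$ have a $t$-net in the Hausdorff metric with at most $\exp(Ct^{-(d-1)/2})$ elements (Bronshtein, 1976).

**(b)** If $K$ is convex, the set $\{x:0<\mathrm{dist}(x,K)\le t\}$ meets a cube of side $a$ in volume at most $2d\,t\,a^{d-1}$. This follows from the coarea formula and the monotonicity of surface area of convex bodies.

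**(c)** Any $n$ polynomials of degree at most $b$ in $p$ real variables realize at most $(2bn)^{Cp}$ sign vectors, where $C$ is absolute (Basu, Pollack, and Roy, 2006, Chapter 7).

**(d)** The *pseudo-dimension* of a function class is the largest $p$ for which there are points $x_i$ and thresholds $y_i$, $1\le i\le p$, such that the inequalities $u(x_i)>y_i$ realize all $2^p$ patterns. A class of pseudo-dimension at most $p$ with values in $[-B,B]$ has a $\delta$-net in $L_1(\mu)$ of size at most $(2B/\delta)^{Cp}$, for $0<\delta\le B$ (Haussler, 1992). A bound almost everywhere suffices, since truncation does not increase pseudo-dimension.

## 3 Constructions

For smoothness at most two, constant pieces suffice. We approximate $f$ by a difference of convex functions and use their sublevel sets. The first step is a discrete form of the familiar sup-convolution; compare Lasry and Lions (1986).

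**Lemma 1** *Let $\rho\le2$ and $0<h\le1$. Every $f\in C_{r,\alpha}$ is within $3h^\rho$ of a network over $\mathcal D_0$ in general position with at most $15h^{-2}$ neurons.*

*Proof.* Let $Z\subset D$ be a finite $h$-net of $D$. Put $\delta=h^\rho$, $\lambda=h^{\rho-2}\ge1$, and

$$\Phi(x)=\max_{z\in Z}\big[T_zf(x)+\lambda(2x\cdot z-|z|^2)\big],\qquad \Psi(x)=\max_{z\in Z}\lambda(2x\cdot z-|z|^2).$$

Since $r\le1$, both are maxima of finitely many affine functions. We have $2x\cdot z-|z|^2=|x|^2-|x-z|^2$, and $t^\rho-\lambda t^2\le\delta$ for all $t\ge0$. Hence (1) gives, on $D$,

$$-2\delta\le\Phi-\lambda|x|^2-f\le\delta,\qquad-\delta\le\Psi-\lambda|x|^2\le0.$$

Thus $\|f-(\Phi-\Psi)\|\le2\delta$, and both functions take values in $[-3,\lambda+2]$ on $D$.

For $a\in(-4,-3)$ and $J=\lfloor7h^{-2}\rfloor$, set

$$\tilde\Phi=a+\delta\sum_{i=1}^J\big(1-\mathbf 1_{\{\Phi\le a+i\delta\}}\big).$$

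Then $0\le\Phi-\tilde\Phi\le\delta$ on $D$. Define $\tilde\Psi$ in the same way with an offset $a'$. The sublevel sets are cells, so $\tilde\Phi-\tilde\Psi$ is a network with at most $2J+1$ neurons and error at most $3\delta$.

Sublevel sets of one function at different levels have disjoint boundaries. For all but finitely many $a'$, the hyperplanes bounding the cells of $\tilde\Psi$ differ from those bounding the cells of $\tilde\Phi$. This gives general position. □

Higher smoothness needs another construction. Call the intersection of a convex set with an open half-space a *cap*. Removing any selection of caps leaves a convex set, an observation that Schmidt (1975) used in discrepancy theory. We first decompose the whole domain into few layers of small disjoint caps.

**Lemma 2** *For $0<h\le1$ there are cells $K_0\supset K_1\supset\dots\supset K_J=\emptyset$, with $K_0\supset D$ and $J\le Ch^{-2}$, such that each $K_{j-1}\setminus K_j$ is a finite disjoint union of caps of $K_{j-1}$ of diameter at most $4h$.*

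*Proof.* Start with a polytope $K_0$ satisfying $D\subset K_0\subset2D$. Suppose that the current cell lies in the ball $RD$, where $R>2h$. Put $R'=(R^2-h^2)^{1/2}\ge R/2$. Let $Z$ be a maximal $h/(2R)$-separated subset of the unit sphere, and let $H_z=\{x:x\cdot z>R'\}$ for $z\in Z$. For $x\in RD\cap H_z$,

$$|x-R'z|^2\le R^2-R'^2=h^2.$$

So these caps have diameter at most $2h$, and two of them can meet only if $|z-z'|\le4h/R$. By volume comparison, at most $17^d$ points of $Z$ lie within that distance of a given point. Greedy coloring therefore divides $Z$ into $17^d$ classes with disjoint caps in each class. Remove the half-spaces of one class after another from the current cell. This takes at most $17^d$ steps of the required kind.

For each $x\in RD\setminus\{0\}$, some $z\in Z$ lies within $h/(2R)$ of $x/|x|$. Then $x\cdot z\ge|x|(1-h^2/(8R^2))$, and so $(x\cdot z)^2\ge|x|^2-h^2/4$. Every remaining point therefore satisfies $|x|^2\le R^2-3h^2/4$.

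After $O(h^{-2})$ repetitions the cell lies in $2hD$. We then remove it as a single cap. □

Each cap needs its own polynomial. We let the caps of a layer share neurons by sorting them according to the binary digits of their coefficients.

**Theorem 1** *For all $d\ge2$ and $s\ge r$,*

$$\mathrm{NC}^{\rm wor}(C_{r,\alpha},\mathcal D_s;\varepsilon)\le C\,\varepsilon^{-2/\rho}\ln(1/\varepsilon).$$

*Proof.* Let $h\le1/2$. The caps $\Gamma$ of Lemma 2 partition $K_0$. If $\Gamma$ meets $D$, choose $z\in\Gamma\cap D$ and write

$$T_zf(x)=\sum_{|\beta|\le r}c_{\Gamma,\beta}\,x^\beta.$$

For the other caps put $c_{\Gamma,\beta}=0$. All coefficients are bounded by a constant $C_0\ge1$. Let $b=\lceil\rho\log_2(1/h)\rceil$ and

$$\mathcal B=\{\pm2^l:\ l\in\mathbb Z,\ -b\le l\le\log_2C_0\}.$$

Binary expansion gives subsets $\mathcal B_{\Gamma,\beta}\subset\mathcal B$ whose sums differ from $c_{\Gamma,\beta}$ by at most $h^\rho$.

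For $1\le j\le J$, $|\beta|\le r$, and $a\in\mathcal B$, remove from $K_{j-1}$ exactly those caps $\Gamma$ of the $j$th layer for which $a\in\mathcal B_{\Gamma,\beta}$. The result is a cell $K_{j,\beta,a}$. Define

$$S(x)=\sum_{j=1}^J\sum_{|\beta|\le r}\sum_{a\in\mathcal B}a\,x^\beta\big(\mathbf 1_{K_{j-1}}(x)-\mathbf 1_{K_{j,\beta,a}}(x)\big).$$

The caps are disjoint, so on each cap $S$ equals its Taylor polynomial with rounded coefficients. By (1), $\|f-S\|\le Ch^\rho$. The network has at most $Ch^{-2}\ln(1/h)$ neurons. Take $h=c\,\varepsilon^{1/\rho}$. □

## 4 A lower bound for all degrees

Sign patterns cannot be counted directly, because a single cell can select any subset of a finite set in convex position. However, changing a network on a set of small measure limits the number of its facets.

**Theorem 2** *For all $d\ge2$ and $s\ge0$,*

$$\mathrm{NC}^{\rm wor}(C_{r,\alpha},\mathcal D_s;\varepsilon)\ge c\left(\frac{\varepsilon^{-d/\rho}}{\ln(1/\varepsilon)}\right)^{2/(d+1)}.$$

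*This remains true for error in $L_1(D)$ and for arbitrary convex sets in place of cells.*

*Proof.* Suppose that each $f_\sigma$ in (3) has a network $S_\sigma$ with at most $k$ neurons and $L_1(\mu)$-error at most $2^{-d}A/32$. The union $I$ of the cubes $I_i$ has measure $2^{-d}$. Hence $f_\sigma S_\sigma>0$ on all but a fraction $1/32$ of $I$.

Discard the cells that meet $Q$ in measure zero. Apply (a) with $t=c/k$ to the closure of each remaining $P_j\cap Q$. This gives a network $S'_\sigma$ whose cells have at most $Ck^{(d-1)/2}$ facets each. By (b), for small $c$ it differs from $S_\sigma$ on measure at most $2^{-d}/32$. So $f_\sigma S'_\sigma>0$ on all but a fraction $1/16$ of $I$.

Translate the centers of the $I_i$ by a common random vector, so that the resulting point $x_i$ is uniform in $I_i$. For each $\sigma$, Markov's inequality shows that, with probability at least $1/2$, at most $N/8$ of the values $S'_\sigma(x_i)$ fail to have sign $\sigma_i$. Fix a translation for which this holds for at least $2^{N-1}$ vectors $\sigma$.

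By (c), a half-space cuts out at most $N^C$ different subsets of these points. Once those subsets are fixed for all facets, the values $S'_\sigma(x_i)$ are linear in at most $Ck$ polynomial coefficients. Applying (c) again, we find at most $\exp(Ck^{(d+1)/2}\ln N)$ sign vectors in all. A Hamming ball of radius $N/8$ contains at most $2^{0.55N}$ vectors. Therefore

$$2^{N-1}\le2^{0.55N}\exp\big(Ck^{(d+1)/2}\ln N\big),$$

and $k\ge c(N/\ln N)^{2/(d+1)}$. Take $m=\lfloor c\,\varepsilon^{-1/\rho}\rfloor$. □

Since $2d/(d+1)\to2$, the exponent $2/\rho$ in Theorem 1 cannot be replaced by a smaller number independent of $d$. This is so even if the degree $s$ may depend on $d$.

## 5 Piecewise constant networks

For $s=0$ the limiting exponent is reached already in dimension six. We work first on $\Omega=[0,2\pi]^6$. The constants in the next two lemmas are absolute.

The Rudin–Shapiro signs $\kappa_0,\kappa_1,\ldots$ satisfy

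$$\Big|\sum_{l\in J}\kappa_le^{ilt}\Big|\le C|J|^{1/2} \tag{4}$$

for all real $t$ and all intervals $J$ of nonnegative integers; see Rudin (1959). Indeed, a dyadic block gives a Rudin–Shapiro polynomial up to a unimodular factor, and an interval is a disjoint union of dyadic blocks, at most two of each length.

For $l\in\Lambda=\{0,\dots,m-1\}^5$, put $\kappa(l)=\kappa_{l_1}\cdots\kappa_{l_5}$ and $\xi=\xi(l)=(l,m)$. Our test function is

$$g(x)=m^{-5/2}\sum_{l\in\Lambda}\kappa(l)e^{i\xi\cdot x}.$$

By (4) and orthogonality,

$$|g|\le C,\qquad\int_\Omega|g|^2=(2\pi)^6,\qquad\int_\Omega g^2=0. \tag{5}$$

For a unit vector $\nu\in\mathbb R^6$, let $\Pi$ be the orthogonal projection onto $\nu^\perp$, and put $q=q_\nu(\xi)=1+|\Pi\xi|^2$.

**Lemma 3** *Fix $\nu$. Let $b$ be a smooth function on $[0,m]^5$ such that $|\partial^\beta b(l)|\le q_\nu(\xi(l))^{-1-|\beta|/2}$ for all $\beta\in\{0,1\}^5$. Then, for every $x$,*

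$$\Big|\sum_{l\in\Lambda}\kappa(l)e^{i\xi\cdot x}b(l)\Big|\le Cm^{1/2}.$$

*Proof.* Let $l^0$ minimize $|\Pi\xi(l)|$ on $[0,m]^5$, and put $\xi^0=\xi(l^0)$. For $l$ in this cube,

$$m|l-l^0|\le|\xi\wedge\xi^0|\le|\xi^0|\,|\Pi\xi|+|\xi|\,|\Pi\xi^0|\le Cm|\Pi\xi|.$$

Hence $q\ge c(1+|l-l^0|)^2$.

Divide the cube into the region $|l-l^0|_\infty\le1$, for which we set $R=1$, and the regions $R/2<|l-l^0|_\infty\le R$ with dyadic $2\le R\le2m$. Each region is a disjoint union of boundedly many boxes of side at most $2R$. On such a box, $|\partial^\beta b|\le CR^{-2-|\beta|}$. By (4), the sum of $\kappa(l)e^{i\xi\cdot x}$ over any sub-box is $O(R^{5/2})$. Summation by parts in the five variables bounds the contribution of the box by

$$CR^{5/2}\sum_{\beta\in\{0,1\}^5}R^{|\beta|}R^{-2-|\beta|}\le CR^{1/2}.$$

Summing over $R$ finishes the proof. □

The next inequality is the main step. Its proof begins with repeated use of the divergence theorem, a standard device for Fourier transforms of polytopes; see Diaz, Le, and Robins (2016). We then combine the terms on coinciding faces before estimating them, in the spirit of the additivity of curvature measures (Schneider, 2014). This removes all dependence on the individual weights.

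**Lemma 4** *Let $P_1,\dots,P_k\subset\Omega$ be cells, let $a_j\in\mathbb R$ be arbitrary, and let $S=\sum_ja_j\mathbf 1_{P_j}$. If $|S|\le B$ almost everywhere, then*

$$\Big|\int_\Omega Sg\Big|\le C\,\frac{kB}{m^2}.$$

*Proof.* We may assume that the $P_j$ are closed and have nonempty interior.

*Step 1: two auxiliary functions.* Define

$$U(x,\nu)=\frac{m^{-5/2}}{im}\sum_{l\in\Lambda}\frac{\kappa(l)e^{i\xi\cdot x}}{q_\nu(\xi)}.$$

This function is even in $\nu$. If $\Delta_\nu$ is the Laplacian along $\nu^\perp$, then

$$\frac{g}{im}=U-\Delta_\nu U. \tag{6}$$

Given a two-dimensional subspace, parametrize its unit circle by arc length as $\nu=\nu(\theta)$. Put $\tau=\nu'(\theta)$ and

$$\psi(x,\theta)=\nu_6\;\tau\cdot\nabla_xU(x,\nu),$$

where $\nu_6$ is the last coordinate of $\nu$. Then $\psi$ has period $\pi$ in $\theta$. We claim that

$$|U|\le Cm^{-3},\qquad|\partial_\theta\psi|\le Cm^{-2}. \tag{7}$$

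The first estimate follows from Lemma 3 applied to a constant multiple of $1/q$. For the second, use $\tau'=-\nu$ and $\partial_\theta q=-2(\nu\cdot\xi)(\tau\cdot\xi)$. These give $\partial_\theta\psi=m^{-7/2}\sum_l\kappa(l)e^{i\xi\cdot x}b(l)$, where

$$b(l)=\frac{\tau_6(\tau\cdot\xi)-\nu_6(\nu\cdot\xi)}{q}+2\nu_6(\nu\cdot\xi)\frac{(\tau\cdot\Pi\xi)^2}{q^2}.$$

The $j$th derivatives in $l$ of $1/q$ and of $(\tau\cdot\Pi\xi)^2/q^2$ are $O(q^{-1-j/2})$. The remaining factors are affine in $l$ and of size $O(m)$. Their first derivatives are $O(1)$, which is $O(mq^{-1/2})$ because $q\le Cm^2$. So Lemma 3 applies to $b/(Cm)$, and (7) follows.

*Step 2: a formula for one polytope.* Let $P$ have facets $F$ with outer unit normals $\nu_F$. Since $g=\partial_6g/(im)$,

$$\int_Pg=\sum_F(\nu_F)_6\int_F\frac{g}{im}.$$

Substitute (6) and apply the divergence theorem within each facet. A four-dimensional face $E$ belongs to exactly two facets. In the plane normal to $E$, write their normals as $\nu(\theta_1)$ and $\nu(\theta_2)$, with $0<\theta_2-\theta_1<\pi$. The outer normals to $E$ within these facets are $\tau(\theta_1)$ and $-\tau(\theta_2)$. Thus $E$ contributes the integral of $\psi(x,\theta_2)-\psi(x,\theta_1)$, and

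$$\int_Pg=\sum_F\int_F(\nu_F)_6\,U(x,\nu_F)\,dx+\sum_E\int_E\int_{\theta_1}^{\theta_2}\partial_\theta\psi(x,\theta)\,d\theta\,dx. \tag{8}$$

For $P\subset\Omega$ we also have

$$\sum_F\mathrm{vol}_5(F)\le C,\qquad\sum_E(\theta_2-\theta_1)\,\mathrm{vol}_4(E)\le C. \tag{9}$$

Indeed, these sums are $2V_5(P)$ and $2\pi V_4(P)$, and the intrinsic volumes $V_j$ are monotone under inclusion (Schneider, 2014).

We now multiply (8) for $P=P_j$ by $a_j$ and sum over $j$.

*Step 3: the facets.* At almost every point $x$ of the union of all facets, the facets through $x$ lie in a single hyperplane and contain $x$ in their relative interiors. Let $\nu$ be a unit normal to that hyperplane. Since $U$ is even in $\nu$, their combined integrand is $\nu_6U(x,\nu)$ times the jump of $S$ at $x$. The jump has modulus at most $2B$. By (7) and (9), all facets together contribute at most $CkBm^{-3}$.

*Step 4: the four-dimensional faces.* Group these faces according to their affine hulls. Fix one hull $L$, and use the same parametrization $\nu(\theta)$ for all faces in it. For almost every $x\in L$, each facet hyperplane through $x$ contains $L$. Near such a point, $P_j$ is the product of $L$ with a convex cone $W_j$ in the normal plane. This cone is empty, the whole plane, a half-plane, or a wedge of angle less than $\pi$. Exactly the wedges contribute to the second sum in (8).

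For a wedge $W_j$, let $\Theta_j$ be its arc of outer normals, taken modulo $\pi$. Put

$$\chi(\theta)=\sum_{\text{wedges}}a_j\mathbf 1_{\Theta_j}(\theta),\qquad e(x)=\sum_{\text{wedges}}|\Theta_j|.$$

The combined integrand at $x$ is $\int_0^\pi\chi\,\partial_\theta\psi\,d\theta$.

The line spanned by $\tau(\theta)$ either supports a wedge or meets its interior in exactly one ray. Hence, for almost every $\theta$,

$$\mathbf 1_{W_j}(\tau)+\mathbf 1_{W_j}(-\tau)=1-\mathbf 1_{\Theta_j}(\theta).$$

For the other three types of cone, the left side is constant almost everywhere. Let $S_x=\sum_ja_j\mathbf 1_{W_j}$. This function describes $S$ near $x$, so $|S_x|\le B$ in almost every direction. We obtain a number $a$ such that

$$a-\chi(\theta)=S_x(\tau)+S_x(-\tau),\qquad\text{and hence}\qquad|\chi(\theta)-a|\le2B \tag{10}$$

for almost every $\theta$.

If $e(x)<\pi$, then $\chi$ vanishes on a set of positive measure. So (10) gives $|a|\le2B$ and $|\chi|\le4B$, and the support of $\chi$ has measure at most $e(x)$. If $e(x)\ge\pi$, we use $\int_0^\pi\partial_\theta\psi\,d\theta=0$ to replace $\chi$ by $\chi-a$. In both cases (7) yields

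$$\Big|\int_0^\pi\chi\,\partial_\theta\psi\,d\theta\Big|\le CBm^{-2}e(x).$$

By (9), $\sum_L\int_Le(x)\,dx\le Ck$. This completes the proof. □

**Theorem 3** *For all $d\ge6$,*

$$\mathrm{NC}^{\rm wor}(C_{r,\alpha},\mathcal D_0;\varepsilon)\asymp\left(\frac1\varepsilon\right)^{2/\min\{\rho,2\}}.$$

*The constants and the range of admissible $\varepsilon$ depend only on $\rho$.*

*Proof.* Let $\rho\le2$. The upper bound is Lemma 1.

For the lower bound, identify $[-1/4,1/4]^6\times\{0\}\subset D$ with $\Omega$ by a fixed dilation and translation. Let $f=A\,\mathrm{Re}\,g$, regarded as a function of the first six coordinates, where $A=cm^{-\rho}$. By (5) and Bernstein's inequality for trigonometric polynomials, $|g^{(j)}|\le Cm^j$ for $j\le2$. So $f\in C_{r,\alpha}$ for a suitable absolute $c$.

Suppose that a network with $k$ neurons approximates $f$ with error at most $\varepsilon\le A$. Its restriction to $\Omega$ satisfies Lemma 4 with $B=CA$. By (5),

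$$\frac{(2\pi)^6}{2}A=\int_\Omega fg\le C\varepsilon+C\frac{kA}{m^2}.$$

Take $m=\lfloor c'\varepsilon^{-1/\rho}\rfloor$, with $c'$ so small that $\varepsilon\le A$ and the term $C\varepsilon$ is at most half the left side. Then $k\ge cm^2$.

Now let $\rho>2$. Since $C_{r,\alpha}\subset C_{1,1}$, Lemma 1 gives $O(1/\varepsilon)$ neurons. Conversely, a diameter of $D$ is divided into at most $2k+1$ open intervals on which a given network is constant. Its error for $f(x)=x_1$ is therefore at least $1/(2k+1)$. □

## 6 Networks in general position

The networks of Theorem 1 have many shared facets. We now determine what is possible without them. In general position, each polynomial must be small on the boundary of its own cell. This lets us split a network into a part with few parameters and a part with small weights. The next two lemmas handle these parts.

For $\varepsilon>0$, write $[w]=\max\{-2\varepsilon,\min\{w,2\varepsilon\}\}$. Let $\mathcal A_k$ consist of the functions on $Q$ of the form

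$$\sum_{j=1}^k(w_j-[w_j])\mathbf 1_{G_j},$$

where $w_j\in\mathrm{Poly}(s)$ and $G_j$ is a union of connected components of $\{x\in Q:|w_j(x)|>2\varepsilon\}$.

**Lemma 5** *The pseudo-dimension of $\mathcal A_k$ is at most $Ck\ln(2k)$.*

*Proof.* By scaling we may assume $2\varepsilon=1$. Take a cylindrical algebraic decomposition of $\mathrm{Poly}(s)\times\mathbb R^d$, with the coefficients of $w$ as the first coordinates, adapted to the two sets $\{(w,x):x\in Q,\ \pm w(x)>1\}$; see Basu, Pollack, and Roy (2006, Chapter 5). It has finitely many semialgebraic strata, and the fiber of each stratum over any $w$ is connected or empty. Thus every $G_j$ is the fiber over $w_j$ of one of finitely many unions of strata.

Fix $n$ points and thresholds. At each point the $j$th summand equals $0$, $w_j-1$, or $w_j+1$. Once the union of strata is chosen, these alternatives are determined by the signs of at most $Cn$ polynomials of bounded degree in the coefficients of $w_j$. By (c), there are at most $(2n)^{Ck}$ assignments of alternatives for all $k$ summands.

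For a fixed assignment, the $n$ values are affine in at most $Ck$ coefficients. They give at most $(2n)^{Ck}$ patterns relative to the thresholds. If all patterns occur, then $2^n\le(2n)^{Ck}$, and so $n\le Ck\ln(2k)$. □

Let $\eta_1,\dots,\eta_N$ be independent uniform random signs, and put

$$Y_\eta(u)=\frac1N\sum_{i=1}^N\frac{\eta_i}{\mu(I_i)}\int_{I_i}u\,d\mu,\qquad Z(\eta)=\sup_{K,w}\big|Y_\eta(\mathbf 1_{K\cap\{w>0\}})\big|.$$

The supremum is over convex $K\subset Q$ and $w\in\mathrm{Poly}(s)$. Note that $|Y_\eta(u)|$ is bounded by both $\|u\|_{L_\infty(\mu)}$ and $2^d\|u\|_{L_1(\mu)}$.

**Lemma 6** *If $d\ge6$, then $\mathbb E\,Z\le Cm^{-2}$.*

*Proof.* We use the standard chaining argument. By (c) and (d), there is a family of at most $m^C$ sets $W$ that approximates every $\{w>0\}$ within measure $m^{-2}$. For $0\le l\le l^*=\lceil2\log_2m\rceil$, take the $2^{-l}$-net of (a), and let $K_l$ be its element nearest to the closure of $K$. Put $K_{-1}=\emptyset$. By (b), replacing $K\cap\{w>0\}$ by a suitable $K_{l^*}\cap W$ changes $Y_\eta$ by at most $Cm^{-2}$.

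Let $t=2^{-l}$, and write

$$Y_\eta\big((\mathbf 1_{K_l}-\mathbf 1_{K_{l-1}})\mathbf 1_W\big)=\sum_i\eta_iv_i.$$

Applying (b) to $Q$ and to $I_i$ gives $\sum_i|v_i|\le Ct$ and $\max_i|v_i|\le Ctm^{1-d}$. For $l=0$ these bounds are immediate. Hence the Euclidean norm of $v$ is at most $Ctm^{-(d-1)/2}$.

At level $l$ there are at most $m^C\exp(Ct^{-(d-1)/2})$ such vectors. For any $M$ vectors of norm at most $a$, we have $\mathbb E\max_v|\eta\cdot v|\le a\sqrt{2\ln(2M)}$. Therefore

$$\mathbb E\,Z\le Cm^{-2}+Cm^{-(d-1)/2}\sum_{l=0}^{l^*}\Big(2^{l(d-5)/4}+2^{-l}\sqrt{\ln m}\Big).$$

For $d\ge6$ the sum is $O(m^{(d-5)/2})$, which proves the lemma. □

**Theorem 4** *Let $d\ge6$ and $s\ge r$.*

*(i) If $\rho\le2$, then $\mathrm{NC}^{\rm gen}(C_{r,\alpha},\mathcal D_s;\varepsilon)\asymp\varepsilon^{-2/\rho}$.*

*(ii) If $\rho>2$, then*

$$c\,\frac{\varepsilon^{-d/(d+\rho-2)}}{\ln^2(1/\varepsilon)}\le\mathrm{NC}^{\rm gen}(C_{r,\alpha},\mathcal D_s;\varepsilon)\le C\,\varepsilon^{-d/(d+\rho-2)}.$$

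*Proof.* We begin with the lower bounds. Suppose that every $f_\sigma$ in (3) is within $\varepsilon$ of a network $S_\sigma=\sum_{j\le k}w_j\mathbf 1_{P_j}$ in general position. We show that, for a large enough constant $C_1$,

$$\varepsilon\ge c\,m^{-\rho}\min\{1,m^2/k\}\qquad\text{whenever}\qquad m^d\ge C_1k\ln^2(2k). \tag{11}$$

We may assume $\varepsilon\le A/100$. Discard the cells with empty interior, which changes $S_\sigma$ only on a null set. At a dense set of points of $\partial P_j\cap Q$ no other boundary is present, and there $S_\sigma$ jumps by $w_j$. Since $f_\sigma$ is continuous, $|w_j|\le2\varepsilon$ at these points, and hence on all of $\partial P_j\cap Q$.

Each component of $\{x\in Q:|w_j(x)|>2\varepsilon\}$ thus lies entirely inside or entirely outside $P_j$. Consequently, on $Q$,

$$S_\sigma=R_\sigma+\sum_j[w_j]\mathbf 1_{P_j},\qquad R_\sigma\in\mathcal A_k,$$

and $|R_\sigma|\le A+(2k+1)\varepsilon\le2kA$ almost everywhere.

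By Lemma 5 and (d), the functions $R_\sigma$ can be divided into $\exp(Ck\ln^2(2k))$ groups of $L_1(\mu)$-diameter at most $2^{-d}A/100$. For large $C_1$, one group corresponds to a set $\Sigma$ of at least $2^{N/2}$ sign vectors. Fix a function $R$ in this group. The identity

$$[w]=\int_0^{2\varepsilon}\big(\mathbf 1_{\{w>t\}}-\mathbf 1_{\{-w>t\}}\big)\,dt$$

shows that $|Y_\eta([w_j]\mathbf 1_{P_j})|\le4\varepsilon Z(\eta)$. Hence, for every $\sigma\in\Sigma$,

$$\frac AN\,\eta\cdot\sigma=Y_\eta(f_\sigma)\le Y_\eta(R)+\frac A{50}+4k\varepsilon Z(\eta). \tag{12}$$

We have $\sum_{i<N/10}\binom Ni\le2^{0.47N}<|\Sigma|$. By the lemma of Sauer (1972), there is a set $J$ of at least $N/10$ coordinates on which $\Sigma$ realizes all sign patterns. Choose $\sigma\in\Sigma$ that agrees with $\eta$ on $J$ and depends only on $\eta|_J$. Then $\mathbb E\,\eta\cdot\sigma=|J|$. Since $\mathbb E\,Y_\eta(R)=0$, taking expectations in (12) and using Lemma 6 gives

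$$\frac A{10}\le\frac A{50}+C\frac{k\varepsilon}{m^2}.$$

This proves (11).

For $\rho\le2$, take $m=\lceil C\sqrt k\,\rceil$ in (11) to get $\varepsilon\ge ck^{-\rho/2}$. For $\rho>2$, take the least admissible $m$. Then $m^2\le Ck$, and

$$\varepsilon\ge c\,k^{-1}\big(k\ln^2(2k)\big)^{-(\rho-2)/d}\ge c\big(k\ln^2(2k)\big)^{-(d+\rho-2)/d}.$$

Both lower bounds follow.

The upper bound in (i) is Lemma 1. For (ii) we have $r\ge2$; put $\gamma=r+(d+1)/2$. We use the following consequence of the embedding theorem of Mao, Siegel, and Xu (2024) and the uniform approximation theorem of Siegel (2025). For every $u$ in the $L_2$-Sobolev space $H^\gamma(D)$ and all large $k$, there is a linear combination $v$ of $k$ functions $(\omega\cdot x+b)_+^r$ such that

$$\|(u-v)^{(j)}\|_{L_\infty(D)}\le C\|u\|_{H^\gamma}\,k^{-(\gamma-j)/d},\qquad j=0,1,2.$$

Let $h=k^{-1/d}$. Extend $f$ to $\mathbb R^d$ with comparable Hölder norm, and convolve it with a smooth compactly supported kernel of width $h$ that reproduces $\mathrm{Poly}(r)$. The resulting function $u$ satisfies $\|(f-u)^{(j)}\|\le Ch^{\rho-j}$ for $j\le2$, and $\|u^{(j)}\|\le C_jh^{\rho-j}$ for $j>r$. Hence $\|u\|_{H^\gamma}\le Ch^{\rho-\gamma}$, by interpolation if $\gamma$ is not an integer.

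It follows that $f-v\in Ch^{\rho-2}\,C_{1,1}$. Lemma 1 approximates this remainder with $O(k)$ further neurons and error

$$Ch^{\rho-2}k^{-1}=Ck^{-(d+\rho-2)/d}.$$

The terms of $v$ belong to $\mathcal D_r$ and depend continuously on their biases $b$ in the uniform norm. An arbitrarily small change of the biases puts the whole network in general position. □

**Remark 1** For $d\ge6$ and $\rho>2$ we have $d/(d+\rho-2)>2/\rho$. So the order of Theorem 1 cannot be achieved without shared facets.

## 7 Observations and neurons

We finally suppose that $f$ is known only through its values. Theorem 1 of Kon and Plaskota (2001) shows that building a network with error $\varepsilon$ requires at least $\mathrm{IC}^{\rm wor}(\varepsilon)$ observations and $\mathrm{NC}^{\rm wor}(\varepsilon)$ neurons. It also shows that $\mathrm{IC}^{\rm wor}(\varepsilon/3)$ observations and $\mathrm{NC}^{\rm wor}(\varepsilon/3)$ neurons suffice. Together with (2) and Theorems 1–3, this gives the following.

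**Theorem 5** *Let $n=\varepsilon^{-d/\rho}$. Every procedure with worst case error $\varepsilon$ on $C_{r,\alpha}$ uses $\Omega(n)$ observations.*

*(i) For $s\ge r$, there is a procedure that uses $O(n)$ observations and $O(n^{2/d}\ln n)$ neurons. Every procedure uses $\Omega((n/\ln n)^{2/(d+1)})$ neurons.*

*(ii) For $s=0$, $\rho\le2$, and $d\ge6$, the orders $n$ for observations and $n^{2/d}$ for neurons are both necessary, and they are attained simultaneously.*

Thus, for every Hölder class and every $d\ge3$, neurons can be fewer than observations by a power of $\varepsilon$.

**Example 1** Consider the Lipschitz class $C_{0,1}$ and $\varepsilon<1$. Let $X$ be the set of points that a procedure samples when $f=0$. The two functions $\pm\min\{1,\mathrm{dist}(\cdot,X)\}$ give the same data, so $X$ must be an $\varepsilon$-net of $D$. Comparing volumes, at least $\varepsilon^{-d}$ observations are needed. On the other hand, Lemma 1 turns the values of $f$ on any finite $\varepsilon/3$-net into a network with error at most $\varepsilon$ and at most $135\,\varepsilon^{-2}$ neurons, whatever the dimension. By Theorem 3, only the constant $135$ can be improved once $d\ge6$.

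Two questions remain open. Theorems 3 and 4 do not cover $2\le d\le5$. For unrestricted networks of degree $s\ge\max\{r,1\}$ in a fixed dimension, we have only placed the exponent between $2d/((d+1)\rho)$ and $2/\rho$.
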